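\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ov}{\mathsf{ov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\risk}{\mathsf{risk}}
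\newcommand{\dirt}{\mathsf{dirt}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Sub}{\mathsf{Substitute}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Agnostic Model Stealing:\\ Matching the Best Grammar for Any Language Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provable algorithms for stealing a language model usually assume that it belongs to a simple class, such as Hidden Markov Models, or is extremely close to one. We drop this assumption and compete with a much richer class. Given conditional query access to an \emph{arbitrary} language model $P$, we learn a sampler whose total variation distance from $P$ is at most $\OPT+\eta$, where $\OPT$ is the distance from $P$ to the nearest probabilistic context-free grammar with $S$ nonterminals. The grammar may be ambiguous, no parse tree is ever observed, and $\OPT$ may be close to $1$. The running time is quasi-polynomial in $S$, the alphabet size, the sequence length and $1/\eta$. The same guarantee holds for sum-product networks over any given family of regions.

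The proof has two parts. First, every grammar can be pruned, at almost no cost to its overlap with $P$, so that the distribution of each phrase is nearly dominated by a distribution that we can compute from queries. Second, we learn such dominated grammars by a recursion in which the error grows by an absolute constant per level, however large the domination factor is. The recursion replaces functions that need queries by bounded functions that do not, while preserving their expectations under every unknown phrase distribution.
\end{abstract}

\section{Introduction}

A language model behind an API will continue any prompt that it is given. This reveals more than a corpus of its outputs does, because a user can splice two outputs together and see how the model reacts. \emph{Model stealing} is the task of using such queries to build a copy that runs on its own. The same task arises in distillation.

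Queries provably help. Hidden Markov Models (HMMs) can encode noisy parities, so they are believed to be hard to learn from independent samples \cite{MR05}. Kakade, Krishnamurthy, Mahajan and Zhang \cite{KKMZ23} proposed learning them from continuations of chosen prompts. Liu and Moitra \cite{LM25} then gave a polynomial time algorithm in this setting for every HMM, and more generally for every distribution whose matrices of prefixes against suffixes have low rank.

These results rest on a promise that the target lies in the class, up to an inverse-polynomial perturbation. A deployed model comes with no such promise, and its owner is free to perturb it further. It is more realistic to hope that a simple model explains some part of its behavior.

\begin{question}
Can a learner who is promised nothing about the target do as well as the best simple model of it?
\end{question}

The value of an answer depends on what counts as simple. Low-rank models cannot represent deeply nested structure. For example, the uniform distribution on binary palindromes of even length $T$ has rank $2^{T/2}$. The classical model of nested structure in natural and programming languages is the probabilistic context-free grammar (PCFG), which generates palindromes with a constant number of rules. Learning PCFGs is a long-standing problem. Its main difficulty is that the parse tree is hidden and changes from one sentence to the next, so no fixed cut of the sentence need have low rank.

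\begin{question}
Can the learner do as well as the best grammar, without ever seeing a parse tree?
\end{question}

We answer both questions affirmatively, with a quasi-polynomial time algorithm.

\subsection{Main Results}

A language model is a distribution $P$ on $\calO^T$, where $\calO$ is an alphabet of size $O$. It is specified by a next-token distribution for every prefix. We use the access model of \cite{KKMZ23,LM25}.

\begin{definition}[Conditional Query]
A conditional query names a prefix $h\in\calO^t$ with $t<T$. The answer is an independent sample of the remaining tokens from $P(\cdot\mid h)$.
\end{definition}

\begin{definition}[Context-Free Distribution]\label{def:cf}
A distribution $G$ on $\calO^T$ is \emph{context-free of size $S$} if there are nonnegative functions $H_{A,i,j}$, for $A\in[S]$ and $1\le i\le j\le T$, and nonnegative weights $w$, such that $G=H_{1,1,T}$ and, whenever $i<j$,
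\[
H_{A,i,j}(x_i\cdots x_j)=\sum_{k=i}^{j-1}\ \sum_{B,C\in[S]} w^{i,k,j}_{A,B,C}\; H_{B,i,k}(x_i\cdots x_k)\,H_{C,k+1,j}(x_{k+1}\cdots x_j)\,.
\]
\end{definition}

This is the usual recursion for inside probabilities, except that the weights may depend on position. A PCFG in Chomsky normal form with $S$ nonterminals, conditioned on length $T$, has size $S$. If we condition on length at most $T$ and pad with a blank symbol, the size is $S+2$. An HMM with $S$ states has size $O(S^2)$.

\begin{theorem}\label{thm:main}
Let $P$ be any distribution on $\calO^T$, and let $\OPT$ be the least total variation distance between $P$ and a context-free distribution of size $S$. There is an algorithm that takes $S$ and $0<\eta<1$, makes conditional queries to $P$, runs in time
\[
(SOT/\eta)^{O(\log^2T\cdot\log(T/\eta))}\,,
\]
and with probability $1-\eta$ outputs a description of a distribution $Q$ with
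\[
\TV(P,Q)\le\OPT+\eta\,.
\]
A sample from $Q$ can be drawn without any queries, in expected time obeying the same bound.
\end{theorem}

Intervals play no special role in the proof. Theorem~\ref{thm:general} gives the same guarantee against all sum-product networks whose scopes come from a given family. This includes grammars whose phrases consist of a bounded number of intervals, and networks over the rectangles of an image \cite{PD11}.

\subsection{Discussion}

The coefficient of $\OPT$ in Theorem~\ref{thm:main} is $1$. For comparison, a learner that sees only a number of independent samples that does not depend on the domain size cannot in general beat a coefficient of $2$, even with unlimited computation \cite{CDSS14,BKM19}.

Having coefficient $1$ makes the theorem informative for models that are far from every grammar. If some grammar shares one percent of its probability mass with $P$, then the stolen model shares nearly one percent as well. We may even take $\eta$ to be quasi-polynomially small and still run in quasi-polynomial time. Since $1-\TV(P,G)\ge\frac12e^{-\mathsf{KL}(P\|G)}$, the guarantee is nontrivial whenever some grammar is within polylogarithmic relative entropy of $P$.

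The theorem also limits defenses that perturb the output. If the owner of a grammar $G$ serves any model within distance $\kappa$ of $G$, then the attacker recovers $G$ to within $2\kappa+\eta$. This holds however the served model behaves on unlikely prompts.

Our algorithm is not polynomial time, so it does not replace \cite{LM25} when the target is exactly low rank. Its output is a sampler of quasi-polynomial size and is not itself a grammar. We do not know whether the running time or the size can be made polynomial.

\subsection{Related Work}

The closest works are \cite{KKMZ23,LM25}, and we borrow from \cite{LM25} the simulation of exact probabilities by conditional queries. Golowich, Liu and Shetty \cite{GLS25} use logit queries to learn models whose logits are approximately low rank. Their final error is polynomial in the approximation error, the rank and the length, so the approximation error must be inverse-polynomially small. We know of no published algorithm with a guarantee like that of Theorem~\ref{thm:main}.

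Angluin learned finite automata with queries \cite{Ang87}. The distribution-free analogue for context-free grammars is cryptographically hard \cite{AK95}. This does not conflict with our result, which measures error under the model's own distribution. Positive results for grammars use queries about parse trees \cite{Sak90,FNZ23} or restrict the grammar \cite{Cla06,HKL12,CF20}. Hsu, Kakade and Liang \cite{HKL12} give evidence that general PCFGs are not even identifiable. Sample complexity bounds for grammars and probabilistic circuits appear in \cite{CS12,LC26}, and \cite{CS12} shows that empirical risk minimization is NP-hard.

Several of our tools are standard. We balance grammars by the depth reduction of Valiant, Skyum, Berkowitz and Rackoff \cite{VSBR83}. Gore, Jerrum, Kannan, Sweedyk and Mahaney \cite{GJKSM97} combined it with rejection sampling to sample from a \emph{known} context-free language in quasi-polynomial time. Our boosting loops are those used for regularity lemmas and multicalibration \cite{TTV09,HKRR18}. The dominating distributions that we build play the role of the densifiers of \cite{DDS15}. Gheorghiu \cite{Ghe27} learns DNFs by using predictions along one block of variables as labels for the next, while tracking correlation with an unknown comparator. Lemma~\ref{lem:split} has the same shape. Here the base measure must itself be learned, and the partition into blocks is hidden and random.

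\section{Basic Setup}

We assume $O,T\ge2$ and count arithmetic operations on real numbers. It is convenient to describe grammars in the language of region graphs \cite{DV12}.

\begin{definition}[Region Graph]
A region graph $\calR$ is a rooted directed acyclic graph in which each node $v$ has a nonempty \emph{scope} $I_v\subseteq[T]$. The root has scope $[T]$. If $|I_v|=1$ then $v$ is a leaf. Otherwise $v$ has a nonempty list of \emph{splits}, which are pairs of children $(v_1,v_2)$ whose scopes partition $I_v$. The \emph{size} $J$ is the total number of nodes and splits. The \emph{height} of a node is the length of its longest path to a leaf, and $D$ denotes the height of the root.
\end{definition}

\begin{definition}[Circuit]
A circuit of \emph{width} $S$ on $\calR$ has at most $S$ \emph{gates} at each node $v$. Each gate $g$ computes a nonnegative function $H_g$ on $X_v=\calO^{I_v}$. At a leaf this function is arbitrary. Elsewhere
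\[
H_g=\sum_e w_e\,H_{g_1}\otimes H_{g_2}\,,
\]
where $w_e\ge0$, and each \emph{rule} $e$ of $g$ consists of a split $(v_1,v_2)$ of $v$ and gates $g_1,g_2$ at $v_1,v_2$. The circuit is \emph{subnormalized} if all leaf functions have total mass at most $1$ and the weights of each gate sum to at most $1$. It is \emph{normalized} if all of these are equalities. It \emph{computes} the functions at its root gates.
\end{definition}

Any circuit can be normalized by deleting the zero gates and dividing the others by their masses. A normalized circuit defines a random \emph{derivation} from each gate $g$. We choose a rule $e$ with probability $w_e$, recurse independently on $g_1$ and $g_2$, and draw a token at each leaf. The resulting string, called the \emph{yield}, has distribution $H_g$. A derivation is a tree with fewer than $2T$ vertices. These have distinct scopes, so no gate is visited twice.

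Definition~\ref{def:cf} describes the circuits on the region graph of all intervals, which has size $O(T^3)$. Thus Theorem~\ref{thm:main} is a special case of the following.

\begin{theorem}\label{thm:general}
Let $\calR$ be a given region graph of size $J$. Theorem~\ref{thm:main} holds with $\OPT$ defined as the least distance from $P$ to a distribution computed by a circuit of width $S$ on $\calR$, and with the time bound $(SJOT/\eta)^{O(\log^2T\cdot\log(T/\eta))}$.
\end{theorem}

\paragraph{Notation} For a measure $F$ and a function $u$ we write $F(u)=\sum_xF(x)u(x)$. The \emph{overlap} of two nonnegative measures is $\ov(F,R)=\sum_x\min(F(x),R(x))$. For distributions, $\TV(F,R)=1-\ov(F,R)$. We write $t_+=\max(t,0)$, and $\clip$ denotes truncation to $[-1,1]$. We say that $H$ is \emph{$(\Lambda,\delta)$-covered} by $\mu$ if
\[
\sum_x\big(H(x)-\Lambda\mu(x)\big)_+\le\delta\,.
\]

\section{Technical Overview}

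We may assume that we can evaluate and sample $P$ exactly, and that the region graph has height $D=O(\log T)$. Fix the best circuit $G$. Its gates are used only in the analysis. The algorithm never finds them, and $P$ need not determine them.

\subsection{An Idealized Setting}

Call a function \emph{explicit} if a stored program computes it without queries. Suppose that at each node $v$ we had an explicit distribution $Q_v$ with $H_g\le LQ_v$ for all gates $g$ at $v$. Our basic operation is \emph{substitution}. Given a bounded function $u$ that may need queries, it returns a bounded explicit function $f$ with $H_g(f)\approx H_g(u)$ for every gate $g$ at $v$.

Substitution lets us find an explicit distribution that scores as well on $u$ as any gate does. The Frank--Wolfe method then gives an explicit distribution whose overlap with any given measure is as large as that of any gate. At the root this is the goal of the theorem. At the other nodes, we use it greedily to construct the distributions $Q_v$ that we assumed.

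\paragraph{Challenges} When $P$ is arbitrary, a constant fraction of $H_g$ may lie on strings that $P$ almost never produces. No distribution built from $P$ need dominate that part. We cannot simply delete it, because the truncated gates would no longer satisfy the recursion that defines a circuit.

\subsection{Pruning the Grammar}

For each node we build a reference distribution by letting $P$ generate the tokens inside the scope while the other tokens are forced to stored values. Call a vertex of a derivation \emph{dirty} if this reference badly underestimates its phrase or some phrase below it. Derivations with a dirty vertex contribute almost nothing to the overlap with $P$.

A circuit cannot test whether a vertex is dirty. It can, however, add up the \emph{probabilities} that the gates it visits are dirty, because these are fixed numbers. We delete the derivations in which this sum is large. They almost surely have a dirty vertex, so little overlap is lost. In the surviving derivations the number of dirty vertices has an exponential tail, and each one costs only a polynomial factor in domination. So every gate of the pruned circuit is $(\Lambda,\delta)$-covered, with $\Lambda$ quasi-polynomial in $1/\delta$ and the other parameters.

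\subsection{Errors That Do Not Depend on the Density}

Pruning gives $\Lambda\gg1/\delta$. The running time may depend on $\Lambda$, but we cannot afford to multiply the error $\delta$ by it.

The danger arises when we cross a split. Let $r(x,y)$ be a bounded function, and let $h_1,h_2$ be the densities of two gates. We find explicit features whose span contains a function $\wt h_1$ that agrees with $h_1$ on most columns of $r$. It is tempting to replace $h_1$ by $\wt h_1$ and then treat the rows in the same way. But $\wt h_1$ is signed and its $L^1$ norm can grow with $\Lambda$, so it would amplify the error on the rows.

Instead we first replace every column of $r$ by a \emph{bounded} explicit function with the same feature moments. This gives a new function $A(x,y)$. The rows of $A$ are bounded, so we can treat them while $h_1$ is still in place. The columns of $A$ are explicit, so we can add them to the features until $\wt h_1$ agrees with $h_1$ on them to any accuracy we like. Only then do we replace $h_1$ by $\wt h_1$. As a result the error grows by a constant factor per level, and by $\poly(T)$ in total.

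\subsection{Organization}

Section~\ref{sec:basic} contains two standard reductions. Section~\ref{sec:structure} proves the pruning theorem. Section~\ref{sec:learning} develops substitution. Section~\ref{sec:sampling} builds the sampler and completes the proof.

\section{Basic Results}\label{sec:basic}

\subsection{Algorithmic Primitives}

The following lemma is essentially from \cite{LM25}.

\begin{lemma}\label{lem:pdf}
Using $\poly(O,T,1/\eps)$ conditional queries per operation, we can sample from, and evaluate exactly the next-token probabilities of, a fixed distribution $\wh P$ with full support. With probability $1-\eps$ it satisfies $\TV(P,\wh P)\le\eps$.
\end{lemma}

\begin{proof}
Let $\gamma=\eps/(OT)$. When a prefix $h$ is first needed, query it $\lceil\gamma^{-2}\ln(O^{T+1}/\eps)\rceil$ times and let $p_h$ be the empirical distribution of the next token. Store $\wh P(o\mid h)=(p_h(o)+\gamma)/(1+O\gamma)$ and reuse it from then on. This is equivalent to estimating every prefix in advance. By Hoeffding's inequality, with probability $1-\eps$ we have $p_h(o)+\gamma\ge P(o\mid h)$ for all $h,o$. Then $\wh P\ge(1+O\gamma)^{-T}P\ge(1-\eps)P$.
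\end{proof}

\subsection{Balancing a Circuit}

We include a proof of depth reduction \cite{VSBR83} because the new region graph must not depend on the unknown weights.

\begin{lemma}\label{lem:balance}
From a region graph $\calR$ of size $J$ we can compute in polynomial time a region graph $\calR'$ of height at most $4\log_2T$ with the following property. Every distribution computed by a circuit of width $S$ on $\calR$ is computed by a normalized circuit of width $(SJ)^{O(1)}$ on $\calR'$.
\end{lemma}

\begin{proof}
Write $I_g$ for the scope of a gate $g$. For $I_{g'}\subseteq I_g$, let $H_{g:g'}$ be the function of the tokens in $I_g\setminus I_{g'}$ that gives the total weight of derivations from $g$ in which one vertex, labeled $g'$, is left unexpanded. In particular $H_{g:g}=1$. The \emph{length} of a function is the number of tokens in its scope.

Suppose $H_g$ has length $\ell\ge2$. Each derivation has a unique vertex $a$ of length more than $\ell/2$ whose children $b,c$ have length at most $\ell/2$. Grouping derivations by the rule $e$ used there gives
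\begin{equation}\label{eq:balance}
H_g=\sum_e w_e\,H_{g:a}\otimes H_b\otimes H_c\,,
\end{equation}
and every factor has length at most $\ell/2$.

Suppose $H_{g:g'}$ has length $\ell\ge2$. On the path from $g$ to $g'$ there is a unique vertex $a$, with child $b$ on the path and other child $c$, such that $|I_a\setminus I_{g'}|>\ell/2\ge|I_b\setminus I_{g'}|$. Hence
\[
H_{g:g'}=\sum_e w_e\,H_{g:a}\otimes H_{b:g'}\otimes H_c\,.
\]
The first two factors have length at most $\ell/2$. We expand $H_c$ by \eqref{eq:balance} unless it has length $1$. Factors of length $0$ are constants. So in both cases we have a nonnegative combination of products of two to five functions, each of positive length at most $\ell/2$.

Call a nonempty set \emph{basic} if it is a scope of $\calR$ or a difference of two scopes. The nodes of $\calR'$ are the tuples of at most four disjoint basic sets, and the scope of a tuple is its union. A tuple $(A_1,\dots,A_j)$ with $j\ge2$ has the single split $((A_1,\dots,A_{j-1}),(A_j))$. A tuple $(A)$ with $|A|\ge2$ has one split of this form for every ordered partition of $A$ into $2\le j\le5$ basic sets of size at most $|A|/2$. We repeatedly delete non-leaf nodes that have no split, together with the splits that use them, since they can carry only the zero function. We also delete nodes that are unreachable from $([T])$.

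The scope halves at least once in every four steps, which bounds the height. The gates at a tuple are the products of functions $H_g$ and $H_{g:g'}$ with the corresponding scopes. The identities above make these into a circuit, which we then normalize.
\end{proof}

\section{Structural Results}\label{sec:structure}

In this section $P$ has full support and we can evaluate and sample it exactly. We fix a normalized circuit of width $S$, on a region graph of size $J$ and height $D$, whose root gate $g_0$ computes $G$. We also fix $0<\eps\le1/2$.

\subsection{Reference Distributions}

Fix a node $v$ and write a string as $z=(x,y)$, with $x$ the part inside $I_v$ and $y$ the part outside. Define
\[
P_y(x)=\prod_{t\in I_v}P(z_t\mid z_{<t})\,,\qquad \lambda_x(y)=\prod_{t\notin I_v}P(z_t\mid z_{<t})\,.
\]
Then $P(x,y)=P_y(x)\lambda_x(y)$. For each $y$ the function $P_y$ is a probability distribution, and for each $x$ so is $\lambda_x$. To see this, sum out the free tokens from right to left. Set
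\[
\sigma=\frac{\eps}{3SJ}\,,\qquad N=\Big\lceil\frac{\ln(SJO^T/\eps)}{\eps\sigma^2}\Big\rceil\,,\qquad M=\max\Big(O,\frac{N}{\eps\sigma}\Big)\,.
\]

\begin{definition}[Reference Distributions]\label{def:reference}
Draw $N$ strings from $P$. For each node $v$, let $\nu_v$ be the average of $P_y$ over the outside parts $y$ of these strings. Let $\mu_v$ be uniform if $v$ is a leaf, and otherwise let
\[
\mu_v=\tfrac12\nu_v+\tfrac12\operatorname*{avg}_{\text{splits }(v_1,v_2)}\mu_{v_1}\otimes\mu_{v_2}\,.
\]
\end{definition}

We can evaluate every $\mu_v$ in polynomial time by dynamic programming.

\begin{definition}[Dirty Vertices]
Consider a non-leaf vertex of a derivation, with gate $g$ at node $v$ and with yield $x$. It \emph{fails} if $H_g(x)>M\nu_v(x)$. A vertex is \emph{dirty} if it or one of its descendants fails. We write $\dirt$ for the number of dirty vertices. We let $H_g^{(i)}(x)$ be the probability that a derivation from $g$ has yield $x$ and $\dirt=i$.
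\end{definition}

\begin{lemma}\label{lem:clean}
With probability $1-\eps$ over the $N$ strings, $\ov(H_{g_0}^{(0)},P)\ge\ov(G,P)-2\eps$.
\end{lemma}

\begin{proof}
Let $E=\{z:P(z)\ge\eps G(z)\}$. Fix a gate $g$ at a node $v$. The probability that a derivation from $g_0$ visits $g$ and has yield $(x,y)$ factors as $H_g(x)\beta(y)$, where $\beta$ has mass at most $1$. This is at most $G(x,y)$. Starting from the pairs in $E$, we discard three sets, each of mass at most $\sigma$ under $H_g\otimes\beta$.
\begin{itemize}
\item Discard the pairs with $\beta(y)<\sigma\lambda_x(y)$. Their mass is at most $\sigma\sum_{x,y}H_g(x)\lambda_x(y)=\sigma$.
\item Discard every $y$ whose marginal probability satisfies $P(y)<\eps\sigma\beta(y)$. The pairs in $E$ with this $y$ have mass at most $P(y)/\eps<\sigma\beta(y)$.
\item Let $Y_x$ be the set of $y$ for which $(x,y)$ remains. Discard every $x$ with $\beta(Y_x)<\sigma$.
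\end{itemize}
For each remaining $x$, the set $Y_x$ has probability at least $\eps\sigma^2$ under $P$. By a union bound over all $g$ and $x$, with probability $1-\eps$ each such set contains the outside part $y$ of one of the $N$ strings. For this $y$,
\[
P_y(x)=\frac{P(x,y)}{\lambda_x(y)}\ge\frac{\eps H_g(x)\beta(y)}{\beta(y)/\sigma}=\eps\sigma H_g(x)\,,
\]
and so $H_g(x)\le M\nu_v(x)$.

Summing over gates, a derivation has a dirty vertex and a yield in $E$ with probability at most $3\sigma SJ=\eps$. The strings outside $E$ contribute at most $\sum_z\eps G(z)=\eps$ to $\ov(G,P)$.
\end{proof}

\begin{lemma}\label{lem:density}
Let $C=4TJM$. For every gate $g$ at a node $v$ and every $i\ge0$, we have $H_g^{(i)}\le2MC^i\mu_v$.
\end{lemma}

\begin{proof}
We use induction on the height of $v$. At a leaf, $H_g\le O\mu_v$. At any other node, $H_g^{(0)}\le M\nu_v\le2M\mu_v$. If $\dirt=i\ge1$, then $i\le T$, the top vertex is dirty, and the two subtrees have $i-1$ dirty vertices between them. Since $\mu_{v_1}\otimes\mu_{v_2}\le2J\mu_v$ for every split,
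\[
H_g^{(i)}\le\sum_ew_e\sum_{i_1+i_2=i-1}H_{g_1}^{(i_1)}\otimes H_{g_2}^{(i_2)}\le T\cdot4M^2C^{i-1}\cdot2J\mu_v=2MC^i\mu_v\,.\qedhere
\]
\end{proof}

\subsection{Pruning by Risk}

Let $d_g$ be the probability that the top vertex of a derivation from $g$ is dirty. The \emph{risk} of a derivation, written $\risk$, is the sum of $d_g$ over the gates that it visits. The next lemma says that this quantity is a good proxy for $\dirt$.

\begin{lemma}\label{lem:tails}
For a derivation from any gate, and any $b,k\ge0$,
\[
\Pr[\dirt=0,\ \risk>b]\le e^{-b/D}\qquad\text{and}\qquad\Pr[\dirt>k,\ \risk\le b]\le2^{-k/D}e^{b/D}\,.
\]
\end{lemma}

\begin{proof}
For $0\le j<D$, let $N_j$ be the number of dirty vertices at depth $j$, and let $m_j$ be the sum of $d_g$ over all vertices at depth $j$. Vertices at depth $D$ are leaves and are never dirty. Hence $\dirt=\sum_jN_j$ and $\risk=\sum_jm_j$.

Condition on the gates at depth $j$. This fixes $m_j$. The subtrees below these gates are independent, so $N_j$ is a sum of independent Bernoulli variables whose means add up to $m_j$. Since $1\pm d\le e^{\pm d}$,
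\[
\E\big[\one[N_j=0]\,e^{m_j}\big]\le1\qquad\text{and}\qquad\E\big[2^{N_j}e^{-m_j}\big]\le1\,.
\]
H\"older's inequality over the $D$ depths gives $\E[\one[\dirt=0]\,e^{\risk/D}]\le1$ and $\E[2^{\dirt/D}e^{-\risk/D}]\le1$. Both claims follow from Markov's inequality.
\end{proof}

\begin{theorem}[Pruning]\label{thm:prune}
Let $0<\delta\le\eps$. There is a number $\Lambda=(SJOT/\eps)^{O(D\log(T/\delta))}$, computable from these parameters, such that the following holds with probability $1-\eps$. There is a subnormalized circuit of width $6ST^2$ on the same region graph in which
\begin{itemize}
\item every gate at every node $v$ is $(\Lambda,\delta)$-covered by $\mu_v$, and
\item some root gate $H^*$ satisfies $\ov(H^*,P)\ge\ov(G,P)-4\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
Define the \emph{score} of a derivation to be the sum of $\lfloor2Td_g\rfloor$ over its gates. It is an integer between $0$ and $4T^2$, and it lies between $2T(\risk-1)$ and $2T\cdot\risk$. Label each vertex of a derivation by the pair $(g,s)$, where $g$ is its gate and $s$ is the score of its subtree. Let $p_{g,s}$ be the probability that a derivation from $g$ has score $s$.

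Set $b=D\ln(1/\eps)$ and $\theta=\eps/(10T^3)$. We \emph{keep} the label $(g,s)$ if $s\le2Tb$ and $p_{g,s}\ge\theta$. We keep a derivation if we keep all of its labels. For each kept label define
\[
H'_{g,s}(x)=\Pr[\text{a derivation from $g$ is kept and has yield }x\mid\text{its score is }s]\,.
\]
At a non-leaf node these functions satisfy
\[
H'_{g,s}=\sum_e\ \sum_{s_1+s_2=s-\lfloor2Td_g\rfloor}\frac{w_e\,p_{g_1,s_1}\,p_{g_2,s_2}}{p_{g,s}}\;H'_{g_1,s_1}\otimes H'_{g_2,s_2}\,,
\]
where the inner sum is over kept labels. The weights sum to at most $1$, so this is a subnormalized circuit. We add the root gate $H^*=\sum_sp_{g_0,s}H'_{g_0,s}$, again summing over kept labels. It gives the probability that a derivation from $g_0$ is kept and has a given yield.

\paragraph{Overlap} If some label has $s>2Tb$, then the whole derivation has $\risk>b$. By Lemma~\ref{lem:tails}, this occurs together with $\dirt=0$ with probability at most $\eps$. Given that $g$ is visited, its label has $p_{g,s}<\theta$ with probability at most $5T^2\theta$. Fewer than $2T$ gates are visited, so some label has $p_{g,s}<\theta$ with probability at most $\eps$. Therefore $\ov(H^*,P)\ge\ov(H_{g_0}^{(0)},P)-2\eps$, and we apply Lemma~\ref{lem:clean}.

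\paragraph{Covering} Let $k=\lceil D\log_2(e/(\eps\delta\theta))\rceil$. A kept derivation has $\risk\le b+1$. By Lemma~\ref{lem:tails}, a derivation from $g$ is kept and has $\dirt>k$ with probability at most $2^{-k/D}e/\eps\le\delta\theta$. These derivations contribute mass at most $\delta$ to $H'_{g,s}$. By Lemma~\ref{lem:density}, the others contribute at most
\[
\frac1\theta\sum_{i\le k}H_g^{(i)}\le\Lambda\mu_v\,,\qquad\text{where }\Lambda=\frac{2M(k+1)C^k}{\theta}\,.
\]
Finally, $H^*$ is covered because it is a nonnegative combination of covered gates with total weight at most $1$.
\end{proof}

\section{Learning Algorithm}\label{sec:learning}

Until the final proof we work with the pruned circuit, and we reuse $S$ and $H_g$ for its width and its gates.

\begin{assumption}\label{ass:covered}
We are given a region graph of size $J$ and height $D$, parameters $S$, $\Lambda\ge O$ and $\delta\le1/2$, and distributions $\mu_v$ that we can evaluate. There is a fixed unknown subnormalized circuit of width $S$ in which every gate at every node $v$ is $(\Lambda,\delta)$-covered by $\mu_v$.
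\end{assumption}

Let $n=\Lambda SJOT/\delta$. We use the same parameters at every node:
\[
L=2\Big\lceil\frac{4\Lambda}{\delta}\Big\rceil\,,\qquad\Gamma=JL^2\,,\qquad\tau=\Big(\frac{\delta}{16L^2}\Big)^2\,,\qquad\xi=\frac{\delta\tau^2}{4\Gamma}\,,\qquad\iota=\frac{\xi}{10\cdot2^D}\,.
\]
The error allowed at height $d$ is $\Delta_d=40^d\delta$. Note that it does not involve $\Lambda$.

A \emph{test} at $v$ is a function $X_v\to[-1,1]$ that we can evaluate during training, possibly by using queries. A function is \emph{explicit} if a stored program evaluates it without queries. A \emph{dictionary} is a list of $\poly(n)$ explicit tests. Each randomized step below can be made to fail with probability at most $p$, at a cost polynomial in $\log(1/p)$. We state the lemmas on the event that no step fails, and we choose $p$ in Section~\ref{sec:together}.

The algorithm processes the nodes in order of height and maintains the following invariant.

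\begin{definition}[Ready Node]\label{def:ready}
A node $v$ of height $d$ is \emph{ready} if we have the following.
\begin{enumerate}
\item A sampler for a distribution $Q_v$ with full support, and an explicit function $\wh Q_v$ with $|\ln(\wh Q_v/Q_v)|\le(2^d-1)\iota$. Every gate at $v$ is $(L,\Delta_d)$-covered by $Q_v$.
\item A procedure $\Sub_v(u,\calD)$ that takes a test $u$ and a dictionary $\calD$ and returns an explicit test $f$ with
\[
|\ip{a}{u-f}|\le\xi\ \text{ for all }a\in\calD\,,\qquad|H_g(u-f)|\le\Delta_d\ \text{ for all gates $g$ at }v\,.
\]
\end{enumerate}
\end{definition}

Inner products and norms at $v$ are taken in $L^2(Q_v)$ unless we say otherwise. A leaf is ready: take $Q_v$ to be uniform, and let $\Sub_v$ return the table of all $O$ values of $u$.

\subsection{Building a Dictionary}

Let $v$ be a ready node of height $d$, and let $\Delta\ge\Delta_d$. For each gate $g$ at $v$, set $h_g=\min(H_g/Q_v,L)$. Then $\E_{Q_v}[h_g]\le1$ and $\|h_g\|^2\le L$. The measure $H_g-h_gQ_v$ is nonnegative and has mass at most $\Delta$. So the output of $\Sub_v$ satisfies
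\begin{equation}\label{eq:truncated}
|\ip{h_g}{u-f}|\le3\Delta\,.
\end{equation}
We are given a family of at most $O^T$ tests $u_\omega$ at $v$, and a distribution over $\omega$ that we can sample. We first show how to match moments using only $\poly(n)$ values of a test. A call to $\Sub_v$ would use many more.

\begin{claim}\label{claim:fit}
Given a dictionary $\calD$, we can draw $\poly(n)$ points from $Q_v$ and define a deterministic map $\Fit$ with the following properties. The function $\Fit(u)$ is an explicit test, and its description is computed in $\poly(n)$ time from the values of $u$ and $\calD$ on these points. Moreover $|\ip{a}{u_\omega-\Fit(u_\omega)}|\le\xi$ for all $a\in\calD$ and all $\omega$.
\end{claim}

\begin{proof}
Start from $f=0$. While some $a\in\pm\calD$ has empirical correlation more than $\xi/2$ with $u-f$, take the first such $a$ and replace $f$ by $\clip(f+\xi a/2)$. The empirical mean of $(u-f)^2$ starts at most $1$ and falls by at least $\xi^2/4$ in each step, because clipping only moves $f$ closer to $u$. So there are at most $4/\xi^2$ steps and at most $(2|\calD|+1)^{4/\xi^2}$ possible outputs. By Hoeffding's inequality and a union bound over the output, $a$ and $\omega$, all the relevant empirical correlations are within $\xi/2$ of their expectations.
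\end{proof}

\begin{algorithm}[ht]
\caption{Building a Dictionary}\label{alg:dictionary}
\begin{algorithmic}[1]
\State \textbf{Input:} A ready node $v$ and a random test $u_\omega$
\State Set $\calD^{(0)}=\emptyset$ and $K=S\lfloor L/\tau^2\rfloor+1$
\For{$i=1,\dots,K$}
\State Let $\Fit_i$ be the map from Claim~\ref{claim:fit} for $\calD^{(i-1)}$
\State Draw $\lceil\ln(1/p)/\tau\rceil$ independent indices $\omega$
\State Form $\calD^{(i)}$ by adding $\Fit_i(u_\omega)$ and $\Sub_v(u_\omega,\calD^{(i-1)})$ to $\calD^{(i-1)}$ for each of them
\EndFor
\State \textbf{Output:} $\calD^{(K)}$ and $\Fit_1,\dots,\Fit_K$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dictionary}
There is a round $i$ of Algorithm~\ref{alg:dictionary} with the following property. For every gate $g$ at $v$ there is a linear combination $\wt h_g$ of $\calD^{(i-1)}$, with coefficients of total absolute value at most $L/\tau$, such that $e_g=h_g-\wt h_g$ satisfies $\|e_g\|\le\sqrt L$ and
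\begin{equation}\label{eq:dictionary}
\Pr_\omega\big[|\ip{e_g}{\Fit_i(u_\omega)}|>\tau\big]\le\tau\,,\qquad\Pr_\omega\big[|\ip{e_g}{u_\omega}|>3\Delta+2\tau\big]\le\tau\,.
\end{equation}
\end{lemma}

\begin{proof}
We maintain the functions $\wt h_g$ in the analysis, starting from $0$. An \emph{update} of $g$ takes a dictionary element $f$ with $|\ip{e_g}{f}|>\tau$ and adds $\pm\tau f$ to $\wt h_g$, with the sign of this inner product. It decreases $\|e_g\|^2$ by at least $\tau^2$. Since $\|e_g\|^2$ starts at most $L$, each gate is updated at most $L/\tau^2$ times. This gives the bounds on the norm and on the coefficients.

Suppose that \eqref{eq:dictionary} fails for some gate $g$ in round $i$. Except with probability $p$, one of the sampled indices $\omega$ lies in the event whose probability is too large. If this is the first event, we update $g$ with $\Fit_i(u_\omega)$. If it is the second, let $f=\Sub_v(u_\omega,\calD^{(i-1)})$. By \eqref{eq:truncated} and the bound on the coefficients,
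\[
|\ip{e_g}{u_\omega-f}|\le3\Delta+(L/\tau)\xi\le3\Delta+\tau\,.
\]
So $|\ip{e_g}{f}|>\tau$, and we update $g$ with $f$. There are fewer than $K$ updates in total, so \eqref{eq:dictionary} holds for all gates in some round.
\end{proof}

The first bound in \eqref{eq:dictionary} does not involve $\Delta$. This is what keeps the error from being amplified in the next step.

\subsection{Crossing a Split}

Let $v$ be a node of height $d\ge1$ whose children are all ready. From now on $\Delta=\Delta_{d-1}$.

\begin{lemma}\label{lem:split}
Given a test $r$ at $v$ and a split $(v_1,v_2)$, we can compute dictionaries $\calD_1,\calD_2$ at $v_1,v_2$ such that for all gates $g_1,g_2$ at these nodes,
\[
|(H_{g_1}\otimes H_{g_2})(r)|\le9\Delta+\Big(\frac L\tau\Big)^2\max_{a\in\calD_1,\,b\in\calD_2}|\ip{a\otimes b}{r}|\,.
\]
Here the inner product is taken under $Q_{v_1}\otimes Q_{v_2}$. The computation makes $\poly(n)$ calls to $\Sub_{v_1}$ and $\Sub_{v_2}$.
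\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:dictionary} at $v_1$ on the columns $r(\cdot,y)$, with $y\sim Q_{v_2}$, and let $\calD_1$ be the resulting dictionary. For each round $i$ define the test
\[
A_i(x,y)=\Fit_i\big(r(\cdot,y)\big)(x)\,.
\]
For each $i$, run Algorithm~\ref{alg:dictionary} at $v_2$ on the rows $A_i(x,\cdot)$, with $x\sim Q_{v_1}$. Let $\calD_2$ be the union of these dictionaries.

Let $i$ be the round given by Lemma~\ref{lem:dictionary} for the first run, and let $A=A_i$. Let $h_1=\wt h_1+e_1$ be the decomposition for $g_1$ from the first run. Let $h_2=\wt h_2+e_2$ be the decomposition for $g_2$ from the run on $A$. Note that $\|\wt h_2\|\le2\sqrt L$. The covering property shows that $(H_{g_1}\otimes H_{g_2})(r)$ is within $2\Delta$ of
\[
\ip{h_1\otimes h_2}{r}=\ip{h_1\otimes h_2}{r-A}+\ip{h_1\otimes e_2}{A}+\ip{e_1\otimes\wt h_2}{A}+\ip{\wt h_1\otimes\wt h_2}{A-r}+\ip{\wt h_1\otimes\wt h_2}{r}\,.
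\]
We bound the absolute values of the five terms in order. Write $r_y$ and $A_y$ for columns. By Claim~\ref{claim:fit}, for every $y$,
\begin{equation}\label{eq:moments}
|\ip{\wt h_1}{r_y-A_y}|\le(L/\tau)\xi\le\tau\,.
\end{equation}
\begin{enumerate}
\item By \eqref{eq:dictionary} and \eqref{eq:moments}, we have $|\ip{h_1}{r_y-A_y}|\le3\Delta+4\tau$ outside a set of $y$ of probability $2\tau$. This quantity is always at most $2$. Since $0\le h_2\le L$ and $\E[h_2]\le1$, the first term is at most $3\Delta+4\tau+4L\tau$.
\item By \eqref{eq:dictionary}, we have $|\ip{e_2}{A(x,\cdot)}|\le3\Delta+2\tau$ outside a set of $x$ of probability $\tau$. This quantity is always at most $\sqrt L$. So the second term is at most $3\Delta+2\tau+L^{3/2}\tau$.
\item By \eqref{eq:dictionary}, we have $\E_y\ip{e_1}{A_y}^2\le\tau^2+\tau L\le2\tau L$. By Cauchy--Schwarz, the third term is at most $3L\sqrt\tau$.
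\item By \eqref{eq:moments}, the fourth term is at most $2\tau\sqrt L$.
\item By the bounds on the coefficients, the fifth term is at most $(L/\tau)^2\max_{a,b}|\ip{a\otimes b}{r}|$.
\end{enumerate}
The first four bounds add up to at most $6\Delta+16L^2\sqrt\tau=6\Delta+\delta\le7\Delta$. Adding the initial $2\Delta$ completes the proof.
\end{proof}

\subsection{The Substitution Procedure}

We now combine all the splits of $v$. Define
\[
Q_v^0=\operatorname*{avg}_{\text{splits }(v_1,v_2)}Q_{v_1}\otimes Q_{v_2}\,,
\]
and define $\wh Q_v^0$ from the $\wh Q_{v_i}$ in the same way. We can sample $Q_v^0$, and $|\ln(\wh Q_v^0/Q_v^0)|\le(2^d-2)\iota$. Since $Q_{v_1}\otimes Q_{v_2}\le JQ_v^0$ and the weights of a gate sum to at most $1$, every gate at $v$ is $(\Gamma,2\Delta)$-covered by $Q_v^0$.

Algorithm~\ref{alg:substitute} works relative to any distribution $B\ge Q_v^0/2$ that we can sample and for which we have an explicit $\wh B$ with $|\ln(\wh B/B)|\le2^D\iota$. We will use it first with $B=Q_v^0$, in order to construct $Q_v$, and afterwards with $B=Q_v$.

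\begin{algorithm}[ht]
\caption{Substitution}\label{alg:substitute}
\begin{algorithmic}[1]
\State \textbf{Input:} A test $u$ and a dictionary $\calD$ at $v$, and a distribution $B$
\State Set $f=0$
\For{at most $4/\xi^2+1$ rounds}
\State Let $\calC$ consist of $\calD$ and the indicators of the \emph{cells} $\{j\delta\le f<(j+1)\delta\}$, for $j\in\mathbb Z$
\For{each split $(v_1,v_2)$ of $v$}
\State Apply Lemma~\ref{lem:split} to $r=(u-f)/2$ to get $\calD_1,\calD_2$
\State Add $(a\otimes b)\cdot(\wh Q_{v_1}\otimes\wh Q_{v_2})/(4J\wh B)$ to $\calC$ for all $a\in\calD_1$ and $b\in\calD_2$
\EndFor
\State Estimate $\E_B[c\,(u-f)]$ to within $\xi/4$ for every $c\in\pm\calC$
\If{the estimate for some $c$ exceeds $3\xi/4$}
\State Set $f\leftarrow\clip(f+\xi c/2)$
\Else
\State Stop and \textbf{output} $f$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Since $f$ takes values in $[-1,1]$, only $3/\delta$ cells need to be listed.

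\begin{lemma}\label{lem:substitute}
Algorithm~\ref{alg:substitute} outputs an explicit test $f$ with $|H_g(u-f)|\le20\Delta$ for every gate $g$ at $v$. Moreover $|\E_B[c\,(u-f)]|\le\xi$ whenever $c$ belongs to $\calD$ or is the indicator of a cell of $f$.
\end{lemma}

\begin{proof}
For a split, let $\pi=(Q_{v_1}\otimes Q_{v_2})/(4JB)$, which is at most $1/2$. The explicit ratio used by the algorithm is within a factor $e^{\pm\xi/5}$ of $\pi$, and hence within $\xi/2$ of it. In particular every $c\in\calC$ is an explicit test. Each update decreases $\E_B[(u-f)^2]$ by at least $\xi^2/4$, so the algorithm stops. At that point $|\E_B[c\,(u-f)]|\le\xi$ for all $c\in\calC$, which gives the second claim.

In the last round, for every split and all $a\in\calD_1$ and $b\in\calD_2$,
\[
|\ip{a\otimes b}{r}|=2J\,\big|\E_B[(a\otimes b)\,\pi\,(u-f)]\big|\le4J\xi=\delta\,(\tau/L)^2\,.
\]
By Lemma~\ref{lem:split}, we get $|(H_{g_1}\otimes H_{g_2})(r)|\le10\Delta$ for every rule. The weights of a gate sum to at most $1$, and $u-f=2r$.
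\end{proof}

\section{Sampling Procedure}\label{sec:sampling}

We now turn substitution into distributions that can be sampled without queries. We keep the node $v$ and the notation $\Delta=\Delta_{d-1}$. In this section, expectations and inner products are taken under $Q_v^0$. Call a function $z$ \emph{feasible} if $0\le z\le\Gamma$ and $\E[z]\le1$. For every gate $g$ at $v$, the function $h_g^0=\min(H_g/Q_v^0,\Gamma)$ is feasible, and $H_g-h_g^0Q_v^0$ has mass at most $2\Delta$.

\subsection{Maximizing Overlap}

\begin{claim}\label{claim:linear}
Given a test $u$ with values in $[0,1]$, we can find an explicit feasible $z$ with $\ip zu\ge\ip{h_g^0}u-29\Delta$ for every gate $g$ at $v$.
\end{claim}

\begin{proof}
Run Algorithm~\ref{alg:substitute} on $u$ with $B=Q_v^0$ and $\calD=\emptyset$, and let $f$ be its output. Fix $g$. Lemma~\ref{lem:substitute} gives $\ip{h_g^0}f\ge\ip{h_g^0}u-24\Delta$. Let $z^*$ be obtained by averaging $h_g^0$ over each cell of $f$. Then $z^*$ is feasible, and
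\[
\ip{z^*}u\ge\ip{z^*}f-3\Gamma\xi/\delta\ge\ip{h_g^0}f-2\delta\,.
\]
The first step uses the guarantee on cells. The second uses that $f$ varies by at most $\delta$ on a cell.

It remains to optimize over functions that are constant on cells. For each cell, estimate its probability from above and estimate the integral of $u$ over it, both to within $\delta^2/(3\Gamma)$. Let $z$ maximize the estimated value of $\ip zu$, subject to $0\le z\le\Gamma$ and to the estimated value of $\E[z]$ being at most $1$. This is a fractional knapsack problem, and its solution is feasible. Both estimates are accurate to within $\delta$ for every candidate, so $z^*/(1+\delta)$ satisfies the constraints. Hence $\ip zu\ge\ip{z^*}u-3\delta$. The total loss is $24\Delta+5\delta\le29\Delta$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $\rho\ge0$ be a function on $X_v$ that we can evaluate, and let $R=\rho Q_v^0$. With $\poly(n)$ uses of Claim~\ref{claim:linear} we can find an explicit feasible $\phi$ such that, for every gate $g$ at $v$,
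\[
\ov(\phi Q_v^0,R)\ge\ov(H_g,R)-34\Delta\,.
\]
\end{lemma}

\begin{proof}
We apply the Frank--Wolfe method \cite{FW56} to a smoothed overlap. Define
\[
\psi_x(t)=\int_0^t\min\Big(1,\frac{(\rho(x)-s)_+}{\delta}\Big)\,ds\,,\qquad\Phi(\phi)=\E\big[\psi_x(\phi(x))\big]\,.
\]
The function $\psi_x$ is concave, and its derivative lies in $[0,1]$ and is $(1/\delta)$-Lipschitz. Also $\min(t,\rho(x))-\delta\le\psi_x(t)\le\min(t,\rho(x))$ for $t\ge0$.

Let $\alpha=\delta^2/\Gamma^2$ and $\phi_0=0$. Given $\phi_k$, apply Claim~\ref{claim:linear} to $u_k(x)=\psi_x'(\phi_k(x))$ to get $z_k$, and set $\phi_{k+1}=(1-\alpha)\phi_k+\alpha z_k$. All of these functions are explicit and feasible. For every gate $g$, smoothness and then concavity give
\[
\Phi(\phi_{k+1})-\Phi(\phi_k)\ge\alpha\ip{z_k-\phi_k}{u_k}-\frac{\alpha^2\Gamma^2}{2\delta}\ge\alpha\Big(\Phi(h_g^0)-\Phi(\phi_k)-29\Delta-\frac\delta2\Big)\,.
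\]
Since $\Phi(h_g^0)\le1$, after $\lceil\ln(1/\delta)/\alpha\rceil$ steps we reach a function $\phi$ with $\Phi(\phi)\ge\Phi(h_g^0)-29\Delta-2\delta$. Finally, $\ov(\phi Q_v^0,R)\ge\Phi(\phi)$ and $\Phi(h_g^0)\ge\ov(H_g,R)-2\Delta-\delta$.
\end{proof}

\subsection{Covering All Gates}

The distribution $Q_v^0$ covers the gates with factor $JL^2$. If we used it as $Q_v$, this factor would be squared at every level. We bring it back to $L$ by greedily filling up the measure $\Lambda\mu_v$ with explicit pieces.

\begin{lemma}\label{lem:ready}
If all children of $v$ are ready, then we can make $v$ ready with $\poly(n)$ uses of Lemma~\ref{lem:overlap}.
\end{lemma}

\begin{proof}
Let $\rho_0=2\Lambda\mu_v/\wh Q_v^0$ and $U=\rho_0Q_v^0$, so that $\Lambda\mu_v\le U\le4\Lambda\mu_v$. Start from $w=0$ and repeat the following $L/2$ times: apply Lemma~\ref{lem:overlap} to $\rho=(\rho_0-w)_+$, and add the resulting $\phi$ to $w$. Let $W=wQ_v^0$ for the final $w$.

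In each round, the mass of $R=(\rho_0-w)_+Q_v^0$ decreases by exactly $\ov(\phi Q_v^0,R)$. It starts at most $4\Lambda$, so in some round the decrease is at most $\delta$. In that round every gate has $\ov(H_g,R)\le35\Delta$. The measure $R$ only decreases afterwards, so $\ov(H_g,(U-W)_+)\le35\Delta$. Pointwise,
\[
(H_g-W)_+\le(H_g-U)_++\min\big(H_g,(U-W)_+\big)\,.
\]
By Assumption~\ref{ass:covered}, the sum of the left side is therefore at most $\delta+35\Delta\le\Delta_d$.

Now define
\[
Q_v=\frac{1+2w/L}{Z}\,Q_v^0\,,\qquad Z=\E[1+2w/L]\in[1,2]\,.
\]
Then $LQ_v\ge W$, so every gate at $v$ is $(L,\Delta_d)$-covered by $Q_v$. The explicit function $1+2w/L$ lies between $1$ and $1+\Gamma$. So we can sample $Q_v$ exactly by rejection from $Q_v^0$, with at most $1+\Gamma$ trials in expectation. We estimate $Z$ to within a factor $e^{\pm\iota}$ by sampling, and we define $\wh Q_v$ by the same formula, using this estimate and $\wh Q_v^0$. This gives the first part of Definition~\ref{def:ready}. Since $Q_v\ge Q_v^0/2$, Lemma~\ref{lem:substitute} with $B=Q_v$ gives the second.
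\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{algorithm}[ht]
\caption{Full Learning Algorithm}\label{alg:full}
\begin{algorithmic}[1]
\State \textbf{Input:} The data in Assumption~\ref{ass:covered}, and a distribution $P$ that we can evaluate
\State Make every node other than the root ready, in order of height, using Lemma~\ref{lem:ready}
\State At the root $v$, apply Lemma~\ref{lem:overlap} to $\rho=P/\wh Q_v^0$ to get $\phi$
\State \textbf{Output:} The distribution $Q\propto(\phi+\delta)Q_v^0$, sampled by rejection from $Q_v^0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:full}
Under Assumption~\ref{ass:covered}, Algorithm~\ref{alg:full} uses $n^{O(D)}$ expected time and evaluations of $P$ and the $\mu_v$. With probability $1-\delta$, its output satisfies $\ov(Q,P)\ge\ov(H_g,P)-40^D\delta$ for every root gate $g$. Sampling from $Q$ takes $n^{O(D)}$ expected time and no queries.
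\end{lemma}

\begin{proof}
At the root, the measure $R=\rho Q_v^0$ is within $\xi/5$ of $P$ in $L^1$. Also $Q\ge\phi Q_v^0/(1+\delta)$. So Lemma~\ref{lem:overlap} gives
\[
\ov(Q,P)\ge\ov(H_g,P)-34\Delta_{D-1}-2\delta\ge\ov(H_g,P)-\Delta_D\,.
\]
We bound the cost in four steps.

\paragraph{Calls} Processing a node makes $\poly(n)$ direct calls to Algorithm~\ref{alg:substitute}. Each call makes $\poly(n)$ calls at nodes of smaller height. The polynomial is the same at every level, because the parameters are. So there are $n^{O(D)}$ calls in total.

\paragraph{Explicit functions} Every stored function at a node is a table on $\calO$, or is obtained from earlier stored functions by $\poly(n)$ arithmetic operations and comparisons. The earlier functions are always evaluated on the \emph{same} string, restricted to their scopes. Thus all stored functions form a single straight-line program, and each call adds $\poly(n)$ lines to it. Any of them can be evaluated in time $n^{O(D)}$.

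\paragraph{Tests} A test passed to a child is a column of $r$ or a row of some $A_i$. By Claim~\ref{claim:fit}, one evaluation of it takes $\poly(n)$ evaluations of the parent's test and $n^{O(D)}$ additional time. The recursion has depth at most $D$, so every test can be evaluated in time $n^{O(D)}$.

\paragraph{Samples} A sample from $Q_v$ or from $Q$ uses $\poly(n)$ samples at smaller heights in expectation, and it evaluates only explicit functions. So it takes $n^{O(D)}$ expected time and no queries.

\medskip
The total cost is at most the product of these bounds. Finally, take $\ln(1/p)=n^c$ for a large constant $c$. This changes only the polynomials above. There are $n^{O(cD)}$ randomized steps and $D\le n$, so the probability that any of them fails is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
Let $\eps=\eta/7$. Let $G$ attain $\OPT$, which is possible because the normalized circuits form a compact set. By Lemma~\ref{lem:balance}, we may assume that $G$ is computed by a normalized circuit on a known region graph of height $D\le4\log_2T$. This increases $S$ and $J$ only polynomially. Let $\wh P$ be given by Lemma~\ref{lem:pdf}, and build the reference distributions of Definition~\ref{def:reference} from $\wh P$.

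Set $\delta=40^{-D}\eps$, so that $\log(T/\delta)=O(\log(T/\eta))$. By Theorem~\ref{thm:prune}, Assumption~\ref{ass:covered} holds with width $6ST^2$ and
\[
\Lambda=(SJOT/\eta)^{O(\log T\cdot\log(T/\eta))}\,.
\]
Moreover some root gate $H^*$ has $\ov(H^*,\wh P)\ge\ov(G,\wh P)-4\eps$. Run Algorithm~\ref{alg:full} on $\wh P$. Lemma~\ref{lem:full} gives $\ov(Q,\wh P)\ge\ov(G,\wh P)-5\eps$, and therefore
\[
\TV(Q,P)\le\TV(Q,\wh P)+\eps\le\TV(G,\wh P)+6\eps\le\TV(G,P)+7\eps=\OPT+\eta\,.
\]
The expected running time is $n^{O(D)}=(SJOT/\eta)^{O(\log^2T\cdot\log(T/\eta))}$. We abort if it exceeds this bound by a factor of $1/\eps$. The total probability of failure is at most $3\eps+\delta\le\eta$. This proves Theorem~\ref{thm:general}, and the region graph of intervals gives Theorem~\ref{thm:main}.
\end{proof}

\end{document}
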